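# The Most Power from Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Westfall–Young maxT method can gain power when the group of permutations is replaced by a tiny subgroup. We determine how much power there is to gain. For every finite group, we characterize the best power against a two-group alternative among all methods that control the familywise error rate under invariance alone. For sign-flipping the answer is explicit. The number of false hypotheses that can be discovered grows exponentially in the sample size, and its exponent is the Kullback–Leibler divergence between the alternative and its mirror image. A single method attains this exponent for all alternatives. It uses transformations that do not form a group, and is valid in finite samples by Kleitman's diameter theorem. At conventional levels, no maxT method reaches much more than half of the exponent, whatever its statistic, subgroup or permutation distribution. Among single-step maxT methods, a subgroup of the smallest usable size is optimal, and it can beat the entire group by an arbitrarily large factor in sample size.

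*Keywords:* anticode, familywise error rate, group invariance test, maxT method, power envelope, subgroup.

## 1 Introduction

Permutation and sign-flipping methods control errors without a model for the noise or for the dependence between tests. They only require that the data behind the true hypotheses are invariant in law under a group $\mathcal G$. For one hypothesis, the best use of this assumption was found by Lehmann & Stein (1949): use the entire group, with the density of the alternative as test statistic.

For many hypotheses, the standard tool is the maxT method of Westfall & Young (1993), in single-step or step-down form (Romano & Wolf 2005). Meinshausen et al. (2011) show that, under sparsity and block dependence, it asymptotically matches an oracle that knows the joint null distribution. Zinovev (2026) obtains an oracle property for a threshold based on sign-flipped residuals. These results compare thresholds for a given statistic. Optimization over all methods has been studied when the null distribution is known (Rosset et al. 2022, Dubey & Huo 2026). We know of no counterpart of the Lehmann–Stein theorem for familywise error control.

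Koning (2023) found a sign that such a counterpart must look different. Building on Chung & Fraser (1958) and Koning & Hemerik (2022), he showed by simulation and Gaussian approximation that the maxT method can be more powerful with a tiny subgroup than with the entire group. His subgroups stop the "leak" of signal into the reference distribution (Dobriban 2022). He asked whether the arbitrary permutation distributions of Ramdas et al. (2023) can give still more power, and how to choose them. Kim & Kim (2026) study this choice for a single hypothesis.

We answer Koning's question, and the larger question behind it: how much power can any method extract from invariance?

### 1.1 Contributions

Our first contribution is the power envelope. For any finite group and any two-group alternative, Theorem 2 identifies the best possible power with the value of a finite linear program, up to a constant factor in the number of hypotheses. The Lehmann–Stein test asks *how many* transformations of an observation look plausible. With many hypotheses, it matters *which* ones do.

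Our main result solves the problem for sign-flipping. Suppose there are $n$ observations per hypothesis, with density $f_0$ for $p_0$ true hypotheses and density $f_1$ for $p_1$ false ones. Let $D$ be the Kullback–Leibler divergence of $f_1$ from $f_0$, and $J$ its divergence from the mirror image $f_1(-\,\cdot)$. To first order as $n\to\infty$, power can tend to one exactly when $\log p_0<nD$ and

$$
\log p_1<\begin{cases} nC & \text{for single-step maxT with the entire group,}\\[2pt] nJ/(2-2\alpha) & \text{for single-step maxT with the best permutation distribution,}\\[2pt] nJ & \text{for the best valid method.}\end{cases}
$$

Here $\alpha$ is the level, with $1/\alpha$ a power of two in the middle line, and $C<J/2$ is an explicit constant. The first two lines are optimized over all test statistics (Theorem 5). The last line is Theorem 3, which also gives the boundary for every fixed $n$. One method attains the last line for all fixed $f_0$ and $f_1$ without knowing them (Theorem 4).

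The middle line is attained by a subgroup with just $1/\alpha$ elements. Arbitrary permutation distributions therefore add nothing to first order. The gain from using fewer permutations, in contrast, can be a first-order effect, and $J/C$ is unbounded.

The last line shows that a further factor of nearly two lies beyond all these methods, and stepping down does not recover it. The reason is that the leak has a nonnegative average over any subgroup. We construct a valid method whose transformations all have a leak close to $-1$.

## 2 Invariance-based multiple testing

The data form an $n\times p$ matrix $X$, with one column $X_j$ per hypothesis. Let $\mathcal G$ be a finite group of orthonormal $n\times n$ matrices, with identity $I$. A *method* maps $X$, possibly using independent randomization, to a set $R\subseteq\{1,\dots,p\}$ of rejections. It is *valid* at level $\alpha\in(0,1)$ if, for every law of $X$ and every set $\mathcal I$ of columns,

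$$
X_{\mathcal I}\overset{d}{=}GX_{\mathcal I}\ \text{ for all }G\in\mathcal G\quad\Longrightarrow\quad \mathbb P[R\cap\mathcal I\ne\emptyset]\le\alpha. \tag{1}
$$

This is the usual guarantee of the maxT method. It allows any dependence between the columns.

We measure power against a *two-group alternative*. Each hypothesis is independently false with probability $\pi\in(0,1]$. Given these labels, the columns are independent, with density $F_1$ if false and a $\mathcal G$-invariant density $F_0$ if true. Densities and integrals refer to a $\mathcal G$-invariant $\sigma$-finite measure. Write

$$
p_0=(1-\pi)p,\qquad p_1=\pi p\ge1,\qquad F=p_0F_0+p_1F_1,
$$

and let $Y$ denote a vector with density $F_1$. The *power* is the expected number of rejected false hypotheses, divided by $p_1$. A sequence of methods is *consistent* if its power tends to one. The *envelope* $\beta^*$ is the supremum of the power over all valid methods, including those tailored to the alternative. The level $\alpha$ is fixed in all limits.

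We use a broad definition of a maxT method. Take a statistic $T:\mathbb R^n\to\mathbb R$ and a possibly random distribution $q$ on $\mathcal G$. Following Ramdas et al. (2023), draw $G_0$ and $G$ independently from $q$, all independently of $X$, and put $V=GG_0^{-1}$. Define

$$
u_j(\mathcal I)=\mathbb P\Big[\max_{l\in\mathcal I}T(VX_l)\ge T(X_j)\ \Big|\ X,q,G_0\Big].
$$

The *single-step* method rejects $j$ if $u_j(\{1,\dots,p\})\le\alpha$. The *step-down* method repeats this on the set $\mathcal I$ of hypotheses not yet rejected, until nothing changes. A uniform $q$ on a subgroup gives the subgroup method. The empirical distribution of $M$ uniform draws gives the Monte Carlo method (Hemerik & Goeman 2018).

### 2.1 Selecting a set that is not a subgroup

Let $\mathcal F\subseteq\mathcal G\setminus\{I\}$ be closed under inverses. Borrowing a term from coding theory (Delsarte 1973), call $W\subseteq\mathcal G$ an *anticode* if $GH^{-1}\notin\mathcal F$ for all $G,H\in W$. Let $\omega(\mathcal F)$ be the largest value of $|W|/|\mathcal G|$ over anticodes. The *anticode method* rejects $j$ if

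$$
T(X_j)>\max_{G\in\mathcal F}\ \max_{1\le l\le p}T(GX_l). \tag{2}
$$

**Theorem 1.** *For every statistic $T$, the anticode method is valid at level $\omega(\mathcal F)$.*

If $\mathcal F\cup\{I\}$ is a subgroup with $M$ elements, then $\omega(\mathcal F)=1/M$, and (2) is the subgroup method at that level. For other sets, the naive level $1/(|\mathcal F|+1)$ can be badly wrong (Southworth et al. 2009). Barber & Ramdas (2026) bound the error for balanced permutations through the largest set of mutually balanced permutations. Theorem 1 uses the opposite object, a set with no two elements related by $\mathcal F$.

Now let $\mathcal G$ be the sign-flipping group of diagonal $\pm1$ matrices, and let $|G|$ count the minus signs of $G$. For $\mathcal F=\{G:|G|\ge d\}$, anticodes are subsets of the cube with Hamming diameter at most $d-1$. For $1\le d\le n$, the theorem of Kleitman (1966) states that their largest density is

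$$
\omega_n(d)=\begin{cases}\mathbb P[\mathrm{Bin}(n,1/2)\le k], & d=2k+1,\\ \mathbb P[\mathrm{Bin}(n-1,1/2)\le k], & d=2k+2.\end{cases} \tag{3}
$$

In particular, $\omega_n(\lceil rn\rceil)\to0$ for every $r\in(0,1)$.

With $\iota=n^{-1/2}(1,\dots,1)'$, the leak of $G$ is $\iota'G\iota=1-2|G|/n$. For $n=32$ we have $\omega_{32}(22)\approx.035$, so at level $.05$ we may use only transformations with leak at most $-3/8$. A subgroup that can reject at this level has at least 20 elements, so one of its non-identity elements has leak at least $-1/19$.

For large $n$ we use *block flips*. Form $m$ disjoint blocks of $\lfloor n/m\rfloor$ rows, and let $\mathcal F_{m,d}$ contain the transformations that flip at least $d$ whole blocks and nothing else. Theorem 1, applied to the subgroup of all block flips, shows that (2) is then valid at level $\omega_m(d)$.

## 3 The power envelope

### 3.1 An arbitrary finite group

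For $c>0$, define

$$
N_c(y)=\{G\in\mathcal G:\ c\,F(Gy)\ge F_1(y)\}.
$$

Roughly, $G\in N_c(Y)$ means that $GY$ would go unnoticed among $cp$ columns of data. For $p=\pi=1$, the fraction $|N_1(y)|/|\mathcal G|$ is the Lehmann–Stein $p$-value.

Call a function $\rho$ from the subsets of $\mathcal G$ to $[0,1]$ a *rule* if it is nonincreasing under inclusion and

$$
\sum_{G\in W}\rho(WG^{-1})\le\alpha|\mathcal G|\qquad\text{for all }W\subseteq\mathcal G. \tag{4}
$$

Let $\Pi(c)$ be the maximum of $\mathbb E\,\rho(N_c(Y))$ over all rules. This is a finite linear program.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $K$, depending only on $\varepsilon$ and $|\mathcal G|$, such that for all $\alpha$, $p$ and two-group alternatives,*

$$
\Pi(K)-\varepsilon\ \le\ \beta^*\ \le\ \Pi(1/K)+\varepsilon.
$$

For the upper bound, we hide a few dependent true hypotheses among the columns. They are arranged so that, for every transformation in $W$, one of them looks like a typical false hypothesis.

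Counting gives one rule, $\rho(U)=1\{|U|\le\alpha|\mathcal G|\}$. A subgroup $\mathcal S$ with at least $1/\alpha$ elements gives another, $\rho(U)=1\{U\cap\mathcal S\subseteq\{I\}\}$. Neither need be optimal. When the set $N_c(Y)$ stabilizes, the optimum is determined by anticodes.

**Corollary 1.** *Fix $\mathcal G$ and a set $\mathcal F$ as in Section 2.1. Suppose that, along a sequence of alternatives, $\mathbb P[N_c(Y)=\mathcal G\setminus\mathcal F]\to1$ for every $c>0$. Then $\beta^*\to\min\{1,\alpha/\omega(\mathcal F)\}$.*

The constant $K$ grows rapidly with the group, so growing sample sizes require a separate argument.

### 3.2 Sign-flipping

From now on, $\mathcal G$ is the sign-flipping group. The entries of a column are i.i.d. with density $f_0$ or $f_1$, where $f_0$ is symmetric. Put

$$
\ell_0(y)=\log\frac{f_1(y)}{f_0(y)},\qquad \ell(y)=\log\frac{f_1(y)}{f_1(-y)},\qquad D=\mathbb E\,\ell_0(Y_1),\qquad J=\mathbb E\,\ell(Y_1),
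$$

and assume $0<D,J<\infty$. We let $p_1\to\infty$, and allow $n$, $\pi$, $f_0$ and $f_1$ to vary subject to

$$
\begin{gathered}
nD\to\infty,\qquad nJ\to\infty,\qquad \operatorname{Var}\ell_0(Y_1)=o(nD^2),\qquad \operatorname{Var}\ell(Y_1)=o(nJ^2),\\
\frac{\log(1+p_0)}{nD}\to r_0<\infty,\qquad \frac{\log p_1}{nJ}\to r_1<\infty.
\end{gathered} \tag{5}
$$

The first line says that the log-likelihood ratios concentrate. It holds as $n\to\infty$ for any fixed densities for which the two variances are finite. In the Gaussian location model it holds whenever $n\mu^2\to\infty$, also for fixed $n$.

**Theorem 3.** *Assume (5).*

*(a) If $r_0>1$ or $r_1>1$, then $\beta^*\to\alpha$. This remains so if validity is required only when the columns are independent and each has i.i.d. entries.*

*(b) If $r_0<1$, $r_1<1$ and $n\to\infty$, then $\beta^*\to1$, and an anticode method is consistent.*

*(c) If $r_0<1$, $r_1<1$, $n$ is fixed and $nr_1$ is not an integer, then*

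$$
\beta^*\to\min\{1,\ \alpha/\omega_n(\lceil nr_1\rceil)\}.
$$

Power $\alpha$ is trivial, since we may reject everything with probability $\alpha$. Informally, $r_0<1$ and $r_1<1$ say that no column of the data resembles $-Y$. So in large samples, a false hypothesis can be discovered exactly when its mirror image is absent from the data. Parts (a) and (b) also show that protection against arbitrary dependence is free to first order.

The least favourable null density in (a) for $r_1>1$ is proportional to $\{f_1(y)f_1(-y)\}^{1/2}$.

**Remark 1.** Parts (a) and (b) also hold for two samples of size $n$ and the group of all permutations of the $2n$ rows. Let the samples have densities $g$ and $g'$ for a false hypothesis, and a common density $g_0$ for a true one. Pair the rows, and replace a sign flip by the swap within a pair. Then $D=\mathrm{KL}(g\|g_0)+\mathrm{KL}(g'\|g_0)$ and $J=\mathrm{KL}(g\|g')+\mathrm{KL}(g'\|g)$. The proofs are unchanged. The swaps form a subgroup, which gives (b). The null columns used in (a) have $2n$ i.i.d. entries, so they are exchangeable.

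### 3.3 One method for all alternatives

The method behind Theorem 3(b) uses $f_0$ and $f_1$. For fixed distributions this can be avoided, and independence between columns can be dropped. Let $\check P$ denote the reflection of a law $P$ about zero.

**Theorem 4.** *For every $\alpha$ there is a method, valid at level $\alpha$ for all $n$ and $p$, with the following property. Let $P_0,\dots,P_s$ be any laws on $\mathbb R$, with $s\ge1$, and let*

$$
0\le a_k<\mathrm{KL}(P_1\|\check P_k),\qquad k=0,\dots,s.
$$

*Suppose the columns fall into classes $0,\dots,s$, where class $k$ has at most $e^{na_k}$ columns, each with i.i.d. entries from $P_k$. Then each column of class 1 is rejected with probability tending to one as $n\to\infty$, uniformly over the columns and their dependence.*

For $s=1$ and symmetric $P_0$, the two divergences are $D$ and $J$. So this method attains the boundary of Theorem 3. The construction exploits that this boundary does not depend on $\alpha$, which lets us divide the level over countably many anticode methods.

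## 4 Power of the maxT method

Let $\tau$ be the unique solution of $\mathbb E\tanh(\ell(Y_1)/2+\tau)=0$, and define

$$
C=J/2-\mathbb E\log\cosh(\ell(Y_1)/2+\tau).
$$

We have $C<J/2$, because $\ell(Y_1)$ is not constant.

**Theorem 5.** *Assume (5) and $\alpha<1/2$. Allow $T$ and $q$ to depend on $n$, $p$ and the alternative.*

*(a) If a single-step maxT method is consistent, then $r_1\le1/(2-2\alpha)$. For fixed $n$, moreover, $nr_1\le\lfloor n/(2-2\alpha)\rfloor$. If a step-down maxT method is consistent, then $r_1\le1/(2-4\alpha)$.*

*(b) Let $1/\alpha$ be a power of two and $n\to\infty$. If $r_0<1$ and $r_1<1/(2-2\alpha)$, then some single-step maxT method based on a subgroup with $1/\alpha$ elements is consistent.*

*(c) Let $n\to\infty$ and $C/J\to c$. Consider the single-step method based on the entire group, or on $M\ge1/\alpha$ Monte Carlo draws. It is consistent for some $T$ if $r_0<1$ and $r_1<c$, and for no $T$ if $r_1>c$. The step-down method based on the entire group is consistent for no $T$ if $r_1>1/2$.*

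The idea behind (a) is that a transformation with fewer than $r_1n$ flips turns some atypical false column into a typical one. No statistic can tell these apart, so the method must rarely use such transformations. But two independent draws from $q$ differ in at most $n/2$ signs on average, as in the bound of Plotkin (1960).

The subgroup in (b) is the simplex code, which meets Plotkin's bound. No smaller subgroup can reject at level $\alpha$. By (c), its exponent exceeds even that of the step-down method with the entire group.

## 5 Relative efficiency under Gaussianity

In the location model, $f_0$ and $f_1$ are the $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ densities, with $\mu>0$. Then

$$
D=\mu^2/2,\qquad J=2\mu^2,\qquad C=\mu^2-\mathbb E\log\cosh(\mu Z),\qquad Z\sim\mathcal N(0,1).
$$

Here $C\ge\mu^2/2$, with asymptotic equality as $\mu\to0$.

Koning (2023) compares efficiencies when all hypotheses are false. In that setting, with $\mu\to0$, the thresholds for consistency are as follows.

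| Method | Threshold for $n\mu^2/\log p$ |
|---|---|
| Entire group, single-step, best statistic | $2$ |
| Koning's oracle subgroup, sample mean | $2$ |
| Best single-step maxT method ($1/\alpha$ a power of two) | $1-\alpha$ |
| Any step-down maxT method | at least $1-2\alpha$ |
| Best valid method | $1/2$ |

The second row follows from Theorem 3 of Koning (2023), which gives a critical value of $(1+o_P(1))(2\log p)^{1/2}$.

The gap is already present for fixed $n$. Let $d_\alpha(n)$ be the largest $d$ with $\omega_n(d)\le\alpha$. By Theorem 3(c), the optimal boundary is $\log p_1=d_\alpha(n)J$. For $\alpha=.05$, we obtain the following boundaries for $\log p_1/J$.

| $n$ | 16 | 32 | 64 | 128 |
|---|---|---|---|---|
| Any single-step maxT method, at most | 8 | 16 | 33 | 67 |
| Best valid method | 9 | 22 | 50 | 109 |

In this model, a simple method suffices. Let $\bar X_{1j},\dots,\bar X_{mj}$ be the block means of column $j$, and reject $j$ if

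$$
\min_b\bar X_{bj}>\max\Big\{\min_b|\bar X_{bl}|:\ \text{column } l\text{ has at least } d\text{ negative block means}\Big\}, \tag{6}
$$

where an empty maximum is zero. This takes $O(np)$ operations and uses neither $\mu$ nor the variance. It is valid at level $\omega_m(d)$. For fixed $m$ and $d$, with $m=n$ or $n\to\infty$, it is consistent if $r_0<1$ and $r_1<d/m$. With $d=d_\alpha(m)$, it therefore attains the optimal boundary for fixed $n=m$. It comes arbitrarily close to the large-sample boundary when $m$ is large.

If a fixed positive proportion of the hypotheses is true, then $r_0=4r_1$ in the location model. The condition $r_0<1$ then binds, and as $n\to\infty$ the entire group and the oracle subgroup are both optimal to first order.

This is no longer so if only some subjects respond. Keep $f_0$, and let $f_1$ be the density of $(1-\gamma)\mathcal N(0,1)+\gamma\mathcal N(\mu,1)$ with $0<\gamma\le1/2$. Then

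$$
C\le\log2,\qquad \gamma\mu^2/2-\log2\le D\le J\le D+\log2. \tag{7}
$$

Fix $\mu$ and any $\pi\in(0,1)$, however small, and let $p\to\infty$. The best valid method needs $n\sim\log p/D$ observations. The subgroup of Theorem 5(b) needs at most $2-2\alpha$ times as many, and this factor is approached for large $\mu$. The single-step method with the entire group needs at least $\log_2p$ observations to first order, however large $\mu$ is. Its efficiency relative to the subgroup thus tends to zero as $\mu$ grows.

The claims about (6) and (7) are derived in Section 13.

## 6 Discussion

Our validity statements hold in finite samples. The power comparisons are first-order limits, and we do not claim that (6) beats existing methods at a given $n$ and $p$. Since Theorem 1 allows any statistic, the choice of $T$ and $\mathcal F$ for moderate $p$ deserves study.

Two theoretical questions remain open. For the best step-down method, Theorem 5 leaves a gap between $1/(2-2\alpha)$ and $1/(2-4\alpha)$. For unequal samples and tests of independence, Theorem 2 covers fixed $n$, but we do not know the large-sample exponent, as such designs have no mirror image.

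# Appendix

## 7 Proof of Theorem 1

Let $X_{\mathcal I}$ be invariant, with $\mathcal I$ nonempty. For a matrix $x$ with columns indexed by $\mathcal I$, put $T^*(x)=\max_lT(x_l)$. A rejection in $\mathcal I$ implies that $X_{\mathcal I}$ lies in

$$
B=\{x:\ T^*(x)>T^*(Gx)\text{ for all }G\in\mathcal F\}.
$$

Let $W(x)=\{G:Gx\in B\}$. Suppose $G,H\in W(x)$ and $GH^{-1}\in\mathcal F$. Then $T^*(Hx)>T^*(Gx)$. Since $HG^{-1}\in\mathcal F$ too, the reverse inequality also holds, which is impossible. So $W(x)$ is an anticode. By invariance,

$$
\mathbb P[X_{\mathcal I}\in B]=\mathbb E|W(X_{\mathcal I})|/|\mathcal G|\le\omega(\mathcal F).\qquad\square
$$

## 8 Two lemmas on hiding columns

Both lemmas use standard arguments: truncation of importance weights (Chatterjee & Diaconis 2018) and the second moment method (Ingster & Suslina 2003).

**Lemma 1.** *Take $k$ independent draws from a density $f$, and replace a uniformly chosen one by an independent draw $Z$ from a density $h$. For every $\eta>0$, the joint law changes by at most $\mathbb P[h(Z)>\eta kf(Z)]+\eta^{1/2}$ in total variation.*

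*Proof.* Let $w=(h/f)1\{h\le\eta kf\}$, with $w=0$ where $f=0$, and let $\bar w$ be its average over the $k$ draws. The new density is at least $\bar w$ times the old one. With moments taken under the old law, the distance is therefore at most

$$
\mathbb E(1-\bar w)_+\le1-\mathbb E\bar w+(\operatorname{Var}\bar w)^{1/2}.
$$

Here $1-\mathbb E\bar w=\mathbb P[h(Z)>\eta kf(Z)]$ and $\operatorname{Var}\bar w\le\mathbb Ew^2/k\le\eta$. $\square$

**Lemma 2.** *Take $s$ independent draws from $f$, and replace a uniformly chosen set of $k$ of them by independent draws from $h$. If $b=\int h^2/f<\infty$, the joint law changes by at most $(e^{bk^2/s}-1)^{1/2}$ in total variation.*

*Proof.* Let $S$ and $S'$ be independent uniform $k$-subsets, and note that $b\ge1$. The likelihood ratio has second moment

$$
\mathbb E\,b^{|S\cap S'|}=\mathbb E\sum_{U\subseteq S}(b-1)^{|U|}1\{U\subseteq S'\}\le\{1+(b-1)k/s\}^k\le e^{bk^2/s}.
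$$

The Cauchy–Schwarz inequality gives the claim. $\square$

We also use the following form of the power. Under the law $\mathbb Q$, a uniformly chosen hypothesis $L$ is false, and the other hypotheses independently follow the two-group alternative. The power of any method equals $\mathbb Q[L\in R]$.

## 9 Proof of Theorem 2 and Corollary 1

Put $\delta=\varepsilon2^{-|\mathcal G|-1}$ and $K=8|\mathcal G|^2/(\varepsilon^2\delta)$.

*Lower bound.* Let $\rho$ attain $\Pi(K)$, and put

$$
B=\{y:\ KF(y)\ge\max_GF_1(Gy)\}.
$$

Draw one uniform variable $\xi$ on $[0,1]$. Reject nothing if some column lies outside $B$. Otherwise, reject every $j$ with $\xi\le\rho(\{H:HX_j\in B\})$.

To verify (1), fix a value $x$ of $X_{\mathcal I}$, and let $W=\{G:Gx_l\in B\text{ for all }l\in\mathcal I\}$. Suppose $X_{\mathcal I}=Gx$ and some $j\in\mathcal I$ is rejected. Then $G\in W$. Moreover, $\{H:HGx_j\in B\}\supseteq WG^{-1}$, so $\xi\le\rho(WG^{-1})$. Neither condition involves the other columns. Averaging over $G$ and using (4) proves validity.

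For the power, note that $\int_{B^c}F\le|\mathcal G|/K$. Since $F_1\le F$, all columns lie in $B$ with $\mathbb Q$-probability at least $1-2|\mathcal G|/K\ge1-\varepsilon$. Also $\{H:Hy\in B\}\subseteq N_K(y)$. As $\rho$ is nonincreasing, the power is at least $\Pi(K)-\varepsilon$.

*Upper bound.* Write $N=N_{1/K}$. If $p<2|\mathcal G|$, then

$$
\mathbb P[N(Y)\ne\emptyset]\le\sum_G\int F(Gy)/K\le2|\mathcal G|^2/K\le\varepsilon.
$$

The rule $1\{U=\emptyset\}$ then gives $\Pi(1/K)\ge1-\varepsilon$, and we are done. So assume $p\ge2|\mathcal G|$.

Take a valid method. Call $S\subseteq\mathcal G$ *common* if $\mathbb P[N(Y)=S]\ge\delta$. For common $S$, put $\varphi(S)=\mathbb Q[L\in R\mid N(X_L)=S]$. Define

$$
\rho(U)=\max\{(\varphi(S)-\varepsilon/2)_+:\ S\text{ common},\ S\supseteq U\},
$$

where an empty maximum is zero. This function is nonincreasing. The sets that are not common have total probability at most $\varepsilon/2$, so the power is at most $\mathbb E\rho(N(Y))+\varepsilon$. It remains to prove (4).

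Fix $W$, and let $W'=\{G\in W:\rho(WG^{-1})>0\}$. For $G\in W'$, choose a common set $S_G\supseteq WG^{-1}$ attaining $\rho(WG^{-1})$. Independently draw $Y^G$ from the law of $Y$ given $N(Y)=S_G$. Draw $\overline G$ uniformly from $\mathcal G$, and distinct uniformly random positions $L_G$, $G\in W'$. Place $\overline GG^{-1}Y^G$ in column $L_G$, and fill the other columns independently from the density $F/p$. Given the positions, the planted columns are jointly invariant. Hence (1) gives

$$
\sum_{H\in W'}\mathbb P[L_H\in R\mid\overline G=H]\le\alpha|\mathcal G|. \tag{8}
$$

Condition on $\overline G=H\in W'$. Column $L_H$ equals $Y^H$. Every other planted column equals $UY^G$ with $U=HG^{-1}\in S_G$. By the definition of $N$, its density at $Uy$ is at most

$$
F_1(y)1\{N(y)=S_G\}/\delta\le F(Uy)/(K\delta).
$$

We replace these other planted columns, one at a time, by draws from $F/p$. Given the remaining planted positions, $L_G$ is uniform over at least $p/2$ columns. So Lemma 1 applies with $\eta=2/(K\delta)$, and its first term vanishes. In total, the law of $(X,L_H)$ changes by at most $|\mathcal G|\eta^{1/2}=\varepsilon/2$.

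After the replacements, $(X,L_H)$ has the law of $(X,L)$ under $\mathbb Q$, given $N(X_L)=S_H$. The $H$th term of (8) is therefore at least $\varphi(S_H)-\varepsilon/2=\rho(WH^{-1})$. This proves (4). $\square$

*Proof of Corollary 1.* By Theorem 2, $\beta^*$ converges to the maximum of $\rho(\mathcal G\setminus\mathcal F)$ over all rules. If $W$ is an anticode, then $WG^{-1}\subseteq\mathcal G\setminus\mathcal F$ for all $G\in W$. So (4) gives $\rho(\mathcal G\setminus\mathcal F)\le\alpha/\omega(\mathcal F)$.

Conversely, for every $W$ the set $\{G\in W:WG^{-1}\cap\mathcal F=\emptyset\}$ is an anticode. Hence $\rho(U)=\min\{1,\alpha/\omega(\mathcal F)\}1\{U\cap\mathcal F=\emptyset\}$ is a rule. $\square$

## 10 Proof of Theorem 3

Sign flips commute and are their own inverses. Since $J<\infty$, the set $\{f_1>0\}$ is symmetric up to a null set. Put $\Lambda_0=\sum_i\ell_0(Y_i)$ and $\Lambda_G=\sum_{i:G_{ii}=-1}\ell(Y_i)$. Then

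$$
\frac{F(GY)}{F_1(Y)}=p_0e^{-\Lambda_0}+p_1e^{-\Lambda_G},\qquad \Lambda_0=nD+o_P(nD),\qquad \Lambda_G=|G|J+o_P(nJ). \tag{9}
$$

The expansions follow from (5) and Chebyshev's inequality, with probability bounds that do not depend on $G$.

*Part (c).* By (9), the ratio $F(GY)/F_1(Y)$ tends in probability to zero if $|G|>nr_1$, and to infinity if $|G|<nr_1$. Apply Corollary 1 and (3).

*Part (b).* Fix integers $d\le m$ with $d/m>r_1$. By (9), $F(GY)/F_1(Y)\to0$ in probability for every $G\in\mathcal F_{m,d}$. So if $\eta\to0$ slowly enough, the set

$$
A=\{y:\ F(Gy)\le\eta F_1(y)\text{ for all }G\in\mathcal F_{m,d}\}
$$

has $\mathbb P[Y\in A]\to1$. Moreover,

$$
\mathbb P[GX_l\in A\text{ for some }l\text{ and some }G\in\mathcal F_{m,d}]\le\sum_{G\in\mathcal F_{m,d}}\int_AF(Gy)\le2^m\eta\to0. \tag{10}
$$

Outside this event, the anticode method with $T=1_A$ rejects every column in $A$. These include $(1+o_P(1))p_1$ false hypotheses, so the method is consistent. By (3), we can choose $m$ and $d$ with $\omega_m(d)\le\alpha$.

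*Part (a), $r_0>1$.* Under $\mathbb Q$, condition on the set $\mathcal I$ consisting of $L$ and the true hypotheses. Then $L$ is uniform on $\mathcal I$, and $|\mathcal I|\ge p_0/2$ with probability tending to one. On that event, by Lemma 1, replacing $X_L$ by a draw from $F_0$ changes the law of $X$ by at most

$$
\mathbb P[\Lambda_0>\log(\eta p_0/2)]+\eta^{1/2}=\eta^{1/2}+o(1).
$$

After this replacement, $X_{\mathcal I}$ is invariant. So the power is at most $\alpha+\eta^{1/2}+o(1)$, for every fixed $\eta>0$.

*Part (a), $r_1>1$.* Let $F_*(y)=\{F_1(y)F_1(-y)\}^{1/2}/\zeta$, where $\zeta\in(0,1]$ is the normalizing constant. This is the density of $n$ i.i.d. symmetric entries, and

$$
\int F_*^2/F_1\le\zeta^{-2},\qquad F_1(Y)/F_*(Y)=\zeta\exp(\Lambda_{-I}/2).
$$

Under $\mathbb Q$, condition on the set of false hypotheses, and denote its size by $s+1$. Then $L$ is uniform on this set. We may assume $s\ge p_1/2$, as this has probability tending to one. Fix $\eta\in(0,1)$ and put $k=\lceil\eta\zeta s^{1/2}\rceil$. Let $\mathcal I$ consist of $L$ and $k-1$ other false hypotheses, chosen uniformly.

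First, replace those $k-1$ columns by draws from $F_*$. By Lemma 2, applied given $L$, the law of $(X,L)$ changes by at most $(e^{\eta^2}-1)^{1/2}$. Under the new law, we bound the probability of $L\in R$ by that of $R\cap\mathcal I\ne\emptyset$.

Second, replace $X_L$ by a draw from $F_*$. Given $\mathcal I$, the index $L$ is uniform on $\mathcal I$. By Lemma 1 with $f=F_*$ and $h=F_1$, the law of $(X,\mathcal I)$ changes by at most

$$
\mathbb P[\Lambda_{-I}>\log s+4\log\eta]+\eta^{1/2}=\eta^{1/2}+o(1).
$$

Now $X_{\mathcal I}$ is invariant given $\mathcal I$. So the power is at most $\alpha+(e^{\eta^2}-1)^{1/2}+\eta^{1/2}+o(1)$.

In both cases, letting $\eta\to0$ and using $\beta^*\ge\alpha$ gives $\beta^*\to\alpha$. We applied (1) only to independent columns with i.i.d. entries. $\square$

## 11 Proof of Theorem 4

Let $\Phi$ be the countable class of bounded, continuous, piecewise linear functions on $\mathbb R$ with finitely many knots, where the knots and the values at the knots are rational. Enumerate all finite tuples $(r,\phi_0,c_0,\dots,\phi_s,c_s)$ with $\phi_k\in\Phi$, rational $c_k>0$ and rational $r\in(0,1)$.

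For the $i$th tuple, use (3) to choose $m$ such that $d=\lceil rm\rceil$ has $\omega_m(d)\le2^{-i}\alpha$. Let $A$ be the set of $y\in\mathbb R^n$ such that, for every $k$ and on each of the $m$ blocks, the average of $\phi_k$ over the entries is at least $c_k$. Let $R_i$ be the anticode method with $\mathcal F_{m,d}$ and $T=1_A$, and put $R_i=\emptyset$ if $n<m$. By Theorem 1, $R=\bigcup_{i\le n}R_i$ is valid at level $\alpha$.

Now take laws and rates as in the theorem. Choose rationals $r<1$ and $c_k$ with $a_k<rc_k$ and $c_k<\mathrm{KL}(P_1\|\check P_k)$. The Donsker–Varadhan formula states that

$$
\mathrm{KL}(P\|Q)=\sup_\phi\Big\{\int\phi\,dP-\log\int e^\phi\,dQ\Big\},
$$

where $\phi$ ranges over the bounded continuous functions (Dupuis & Ellis 1997, Lemma 1.4.3). Each such function is a bounded pointwise limit of members of $\Phi$, and $\Phi$ is closed under adding rational constants. So there are $\phi_k\in\Phi$ with

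$$
\int\phi_k\,dP_1>c_k,\qquad \int e^{\phi_k}\,d\check P_k\le1.
$$

Consider the method $R_i$ for this tuple, and let $b=\lfloor n/m\rfloor$. By the law of large numbers, a column of class 1 lies in $A$ with probability tending to one.

On a flipped block of a column of class $k$, Markov's inequality shows that the average of $\phi_k$ reaches $c_k$ with probability at most $e^{-bc_k}$. The blocks of a column are independent, and $db\ge r(n-m)$. By a union bound, the right side of (2) is nonzero with probability at most

$$
2^m\sum_{k=0}^s\exp\{na_k-r(n-m)c_k\}\to0.
$$

When it is zero, $R_i$ rejects every column in $A$. $\square$

## 12 Proof of Theorem 5

We first record when a flipped column can imitate a false hypothesis.

**Lemma 3.** *Let $\Xi$ be independent of $X$, and let it determine a sign flip $V$ and a set $A\subseteq\mathbb R^n$. Let $Y$ have conditional density $h$ given $\Xi$. Then, for every $K>0$,*

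$$
\mathbb P[VX_l\in A\text{ for some }l]\ge(1-e^{-K})\,\mathbb P[Y\in A,\ Kh(Y)\le p_1F_1(VY)].
$$

*Proof.* Condition on $\Xi$, and let $a$ be the conditional probability of the event on the right. Then $p_1\int_AF_1(Vy)\ge Ka$. So each column independently has $VX_l\in A$ with probability at least $Ka/p$. Some column does with probability at least $1-e^{-Ka}\ge(1-e^{-K})a$. $\square$

*A consequence of consistency.* Fix $\varepsilon\in(0,1)$, and choose $t$ with

$$
\mathbb P[T(Y)<t]\le\varepsilon\le\mathbb P[T(Y)\le t].
$$

With probability tending to one, at least $\varepsilon p_1/2$ false columns have $T(X_j)\le t$. A consistent method misses only $o_P(p_1)$ false hypotheses, so it rejects one of these columns with probability tending to one.

Let $\mathcal U$ be the set of all hypotheses for a single-step method, and the set of hypotheses that are never rejected for a step-down method. A rejected $j$ has $u_j(\mathcal I)\le\alpha$ for some $\mathcal I\supseteq\mathcal U$. Consistency therefore implies

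$$
\mathbb P[T(VX_l)\ge t\text{ for some }l\in\mathcal U]\le\alpha+o(1). \tag{11}
$$

*Part (a).* We may assume $r_1>0$. Fix $r\in(0,r_1)$. We use Lemma 3 with $\Xi=(q,G_0,G)$ and $Y$ independent of $\Xi$, so that $h=F_1$. By (9), for fixed $K$, the condition $KF_1(Y)\le p_1F_1(VY)$ holds on $\{|V|\le rn\}$, apart from an event of vanishing probability.

For a single-step method, take $A=\{y:T(y)\ge t\}$. Combining Lemma 3 with (11), and then letting $K\to\infty$ and $\varepsilon\to0$, gives

$$
\limsup\mathbb P[|V|\le rn]\le\alpha. \tag{12}
$$

For a step-down method, define the marginal $p$-value $u(x)=q\{H:T(HG_0x)\ge T(x)\}$, and take

$$
A=\{y:\ T(y)\ge t,\ u(Vy)>\alpha\}.
$$

If $VX_l\in A$, then $u(X_l)>\alpha$, because $V^2=I$. Since $u_l(\mathcal I)\ge u(X_l)$ whenever $l\in\mathcal I$, hypothesis $l$ is never rejected. So the event in Lemma 3 implies the event in (11).

Next, $V=GG_0$ gives

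$$
u(Vy)=q\{H:\ T(HGy)\ge T(G_0Gy)\}.
$$

Given $(q,G,y)$, the element $G_0$ has law $q$, so this quantity is at most $\alpha$ with probability at most $\alpha$. Hence $\mathbb P[Y\notin A]\le\varepsilon+\alpha$, and the same limits give

$$
\limsup\mathbb P[|V|\le rn]\le2\alpha. \tag{13}
$$

Given $q$, the $i$th signs of $G$ and $G_0$ are i.i.d., so they differ with probability at most $1/2$. Thus

$$
(\lfloor rn\rfloor+1)\,\mathbb P[|V|>rn]\le\mathbb E|V|\le n/2.
$$

With (12), this gives $r\le1/(2-2\alpha)$, and for fixed $n$ it gives $\lfloor rn\rfloor+1\le\lfloor n/(2-2\alpha)\rfloor$. With (13), it gives $r\le1/(2-4\alpha)$. Let $r$ increase to $r_1$.

*Part (b).* Write $M=1/\alpha=2^k$. Index $m=M-1$ blocks by the nonzero vectors $v\in\mathbb F_2^k$. For $a\in\mathbb F_2^k$, let $G_a$ flip the blocks with $a'v=1$. These matrices form a subgroup with $M$ elements, and each non-identity element flips $d=M/2$ blocks.

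Since $d/m=1/(2-2\alpha)>r_1$, the bound (10) applies. Take $T=1_A$ with the set $A$ used there. With probability tending to one, every column in $A$ has $p$-value $1/M=\alpha$ and is rejected.

*Part (c).* For uniform $V$ we have $|V|/n\to1/2$ in probability. So the step-down claim follows from (13) and $2\alpha<1$.

For the single-step claims, we first bound $\tau$. For $a>0$ and all real $z$,

$$
\tanh(a+z)\ge(1-4|z|/a)\tanh(a/2).
$$

This is immediate for $z\ge-a/2$. For $z<-a/2$, concavity gives $\tanh(a+z)\ge-\tanh|z|\ge-(2|z|/a)\tanh(a/2)$, which suffices.

If $\tau\ne0$, take $a=|\tau|$ and $z=\operatorname{sign}(\tau)\ell(Y_1)/2$. The left side has mean zero, so $|\tau|\le2\mathbb E|\ell(Y_1)|$. By (5) and $n\to\infty$, this is $o(n^{1/2}J)$. Hence, for uniform $V$,

$$
\tau\operatorname{tr}V=o_P(nJ). \tag{14}
$$

Put $\psi=\ell/2-\log\cosh(\ell/2+\tau)$ and $\Psi(y)=\sum_i\psi(y_i)$. As $\psi$ is a 1-Lipschitz function of $\ell$, its variance is at most that of $\ell$. So

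$$
\Psi(Y)=nC+o_P(nJ). \tag{15}
$$

We now couple $V$ to $Y$. Given $Y$, draw the signs independently, with

$$
\mathbb P[V_{ii}=v\mid Y]=\frac{\exp\{v(\ell(Y_i)/2+\tau)\}}{2\cosh(\ell(Y_i)/2+\tau)},\qquad v=\pm1.
$$

By the definition of $\tau$, $V$ is uniform. Since $f_1(vy)=f_1(y)e^{(v-1)\ell(y)/2}$, the density of $Y_i$ given $V_{ii}=v$ is $f_1(vy)e^{\psi(y)+v\tau}$. The density of $Y$ given $V$ is therefore

$$
h(y)=F_1(Vy)\exp\{\Psi(y)+\tau\operatorname{tr}V\}. \tag{16}
$$

Suppose $r_1>c$. By (14)–(16), $h(Y)/\{p_1F_1(VY)\}\to0$ in probability. Lemma 3 with $\Xi=V$ and $A=\{y:T(y)\ge t\}$ shows that the left side of (11) is at least $1-\varepsilon-o(1)$ for uniform $V$. For the Monte Carlo method, $V$ is a uniform draw with probability $1-1/M\ge1-\alpha$, so the left side is at least $(1-\alpha)(1-\varepsilon)-o(1)$. As $\alpha<1/2$, both bounds contradict (11) for small $\varepsilon$.

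Suppose instead that $r_0<1$ and $r_1<c$. Put $\delta=(c-r_1)/2$, and take $T=1_A$ with

$$
A=\{y:\ \Psi(y)\ge\log p_1+\delta nJ,\ \ p_0F_0(y)\le\eta F_1(y)\}.
$$

By (9) and (15), $\mathbb P[Y\in A]\to1$ if $\eta\to0$ slowly enough. As (16) integrates to one, the expected number of $l$ with $VX_l\in A$, given $V$, is

$$
\int_AF(Vy)\le\eta+\exp\{-\delta nJ-\tau\operatorname{tr}V\}.
$$

By (14), $\mathbb P[VX_l\in A\text{ for some }l]\to0$ for uniform $V$. For the entire group, the common $p$-value of the columns in $A$ thus tends to zero in probability.

For the Monte Carlo method, $o_P(M)$ of the $M-1$ uniform draws map some column into $A$. With probability tending to one, this number is below $\lfloor\alpha M\rfloor$, since $\lfloor\alpha M\rfloor\ge\alpha M/2$. The $p$-value is then at most $\alpha$. Both methods are consistent. $\square$

## 13 Derivations for the relative efficiencies

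In the location model, $\ell_0(y)=\mu y-\mu^2/2$ and $\ell(y)=2\mu y$. Hence $\tau=-\mu^2$, which gives the stated $D$, $J$ and $C$. The comparison of $C$ with $\mu^2/2$ follows from $z^2/2-z^4/12\le\log\cosh z\le z^2/2$.

*The method (6).* Let $T(x)$ be the positive part of the smallest block mean of $x$. For a block flip $G$, $T(Gx)$ can be positive only if $G$ flips exactly the blocks with a negative mean. It then equals the smallest absolute block mean. So (6) is the method (2) with $\mathcal F_{m,d}$, and it is valid at level $\omega_m(d)$.

Fix $\delta\in(0,1)$ and let $b=\lfloor n/m\rfloor$. We have $\mathbb P[T(Y)>(1-\delta)\mu]\to1$. By the Gaussian tail bound, the right side of (6) exceeds $(1-\delta)\mu$ with probability at most

$$
2^m\big\{p_0e^{-mb(1-\delta)^2\mu^2/2}+p_1e^{-db(2-\delta)^2\mu^2/2}\big\}.
$$

If $r_0<1$ and $r_1<d/m$, this tends to zero for small $\delta$.

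*The bounds (7).* Here $\ell_0(y)=\log(1-\gamma+\gamma e^{\mu y-\mu^2/2})$. Bound this below by $\log(1-\gamma)$ on the first mixture component, and by $\log\gamma+\mu y-\mu^2/2$ on the second. This gives $D\ge\gamma\mu^2/2-\log2$.

Next, $J=D-\mathbb E\ell_0(-Y_1)$. We have $\ell_0\ge-\log2$, and by Jensen's inequality

$$
\mathbb E\ell_0(-Y_1)\le\log\{1-\gamma+\gamma(1-\gamma+\gamma e^{-\mu^2})\}\le0.
$$

So $D\le J\le D+\log2$.

Finally, the densities $g_{-1}=f_0$ and $g_1=2f_1-f_0$ have average $f_1$, and satisfy $g_v(y)\le2f_1(vy)$. Since $f_1(vy)e^{\psi(y)+v\tau}$ is a density, Jensen's inequality gives $\int(\psi+v\tau)g_v\le\log2$. Averaging over $v=\pm1$ yields $C\le\log2$.
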